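# EXACT MINIMAX RISK WITH SAMPLED DATA UNDER $L^r$ LOSS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Donoho and Johnstone (1999) compared, at the level of exact constants, minimax mean squared errors for sampled data and for white noise over Besov and Triebel balls. We make the comparison for every $L^r$ loss, $1\le r\le\infty$, in every dimension $d$. For balls of the wavelet norms, the two risks are asymptotically equal whenever the error of noiseless recovery is negligible, and we bound their relative difference. We then determine exactly when equality survives an arbitrary change to an equivalent norm. With smoothness $\alpha$ measured in $L^p$, it can fail if and only if either $\alpha<d/2$ and $r\ge p(1+2\alpha/d)$, or $\alpha=d/2$ and $p=r=\infty$. In all other cases the risks agree, to smaller order than the minimax rate, on every bounded convex class.

*Key words and phrases:* Aggregation, Besov spaces, $L^r$ loss, minimax estimation, sampled data, white noise equivalence.

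## 1. Introduction

Suppose that $[0,1]^d$ is cut into $n=m^d$ congruent closed cubes, that a point $t_i$ is chosen in each, and that we observe
$$y_i=f(t_i)+\sigma z_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent standard normal $z_i$. The continuous counterpart of (1.1) is the white noise model
$$Y(dt)=f(t)\,dt+\epsilon W(dt),\qquad \epsilon=\sigma/\sqrt n.\tag{1.2}$$
In both models we call $\epsilon$ the noise level. Fix $1\le r\le\infty$ and $1\le s<\infty$, and put
$$\mathcal R(\hat f,f)=(E\|\hat f-f\|_r^s)^{1/s}.$$
Let $\tilde R_n(\epsilon,\mathcal F)$ and $R(\epsilon,\mathcal F)$ be the values of $\inf_{\hat f}\sup_{f\in\mathcal F}\mathcal R(\hat f,f)$ in (1.1) and (1.2). Randomized estimators are allowed. We ask when $\tilde R_n\sim R$.

Donoho and Johnstone (1999) took $d=1$, $r=s=2$, and $\mathcal F$ a Besov or Triebel ball defined by wavelet coefficients. They proved that $\tilde R_n\ge R(1+o(1))$, and they proved the reverse inequality within four classes of coordinatewise estimators. Their argument uses both the quadratic loss and the particular norm. Our purpose is to find out how far the conclusion depends on either.

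Throughout, $F$ is $B^\alpha_{p,q}$ or $F^\alpha_{p,q}$ on the cube, with $\alpha>0$ and $1\le p,q\le\infty$. We assume that
$$\alpha>d/p,\qquad\text{or}\qquad F=B^{d/p}_{p,1}\ \text{ and }\ r<\infty.\tag{1.3}$$
We write $\mathcal B(C)$ for the ball of radius $C$ in the wavelet norm of Section 2, and set
$$a=\alpha+d/2-d/p,\qquad \alpha_u=\alpha-d(1/p-1/u)_+,\qquad r_*=p(1+2\alpha/d).$$
Note that $r_*\ge3$. The minimax rate over $\mathcal B(C)$ is, by Lemma 2.4,
$$\rho=\rho(\epsilon)=\begin{cases}\epsilon^{2\alpha/(2\alpha+d)},&r<r_*,\\ \Omega(\tau),&r\ge r_*,\end{cases}$$
where
$$\tau=\epsilon\sqrt{\log(1/\epsilon)},\qquad \Omega(x)=x^{\alpha_r/a}(\log 1/x)^\kappa .$$
Here $\kappa=(1-p/q)_+/r$ if $F$ is a Besov space and $r=r_*<\infty$, and $\kappa=0$ otherwise.

### 1.1. Wavelet norms

Call an equivalent norm on $F$ *monotone* if it does not increase when a wavelet series is cut off at a given level. The wavelet norms are monotone.

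**Theorem 1.1.** *Let $\mathcal F$ be a ball about $0$ in a monotone norm, and put $\omega=m^{-\alpha_r}/\rho(\epsilon)$. There are $c,c_0>0$, independent of $n$, $\sigma$ and the design, such that*
$$\left|\frac{\tilde R_n(\epsilon,\mathcal F)}{R(\epsilon,\mathcal F)}-1\right|\le c\,\omega^{1/(2+\alpha)}\qquad\text{whenever }\ \epsilon,\omega\le c_0.$$

For fixed $\sigma$ we always have $\omega\to0$. The convergence is polynomial in $n$ unless $\alpha=d/p$ and $r\ge r_*$. The theorem also allows $\sigma\to0$. The quantity $\omega$ is then the right one to restrict, because the ratio is always at least a constant times $\omega$ (Section 3).

### 1.2. Arbitrary norms and arbitrary classes

Now fix $\sigma$ and a sequence of designs. Call $(\alpha,p,r)$ *exceptional* if
$$\alpha<d/2\ \text{ and }\ r\ge r_*,\qquad\text{or}\qquad \alpha=d/2\ \text{ and }\ p=r=\infty.$$

**Theorem 1.2.** *If $(\alpha,p,r)$ is not exceptional, then for each $C$,*
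$$\sup_{\mathcal F}\big|\tilde R_n(\epsilon,\mathcal F)-R(\epsilon,\mathcal F)\big|=o(\rho),\qquad n\to\infty.$$
*The supremum is over all star-shaped sets $\mathcal F\subset\mathcal B(C)$, and so includes all convex ones.*

**Theorem 1.3.** *If $(\alpha,p,r)$ is exceptional, then $F$ has an equivalent norm whose unit ball $\mathcal F$ satisfies*
$$\limsup_{n\to\infty}\tilde R_n(\epsilon,\mathcal F)/R(\epsilon,\mathcal F)\ge3/2.$$
*When $\alpha<d/2$, the number $3/2$ may be replaced by any constant.*

### 1.3. Implications

First, *the classification is complete.*

**Corollary 1.4.** *Under* (1.3), *$\tilde R_n\sim R$ holds for the balls of every equivalent norm on $F$ if and only if $(\alpha,p,r)$ is not exceptional.*

Second, *classical smoothness classes need no renorming.* Since $\rho$ does not depend on $q$ when $r<r_*$, we have the following.

**Corollary 1.5.** *Let $\alpha>d/p$ and $r<r_*$. If $\mathcal F$ is convex, is bounded in $B^\alpha_{p,\infty}$, and contains a ball of $B^\alpha_{p,1}$, then $\tilde R_n\sim R$. In particular this holds for Hölder balls of every order, in every dimension, for every $r<\infty$.*

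Third, *the bounds of Donoho and Johnstone acquire a polynomial remainder.* Their design $i/n$, $0\le i\le n$, has one point in each of $n+1$ equal intervals, and changing $n$ to $n+1$ in $\epsilon$ changes $R$ by a factor $1+O(1/n)$. Theorem 1.1 and the first remark of Section 3 therefore contain their Theorems 1.1 and 1.2, with $O(n^{-c})$ in place of $o(1)$.

### 1.4. Relation to earlier work

Equivalence of the two experiments in Le Cam's sense was proved by Brown and Low (1996), and by Reiß (2008) for Sobolev smoothness above $d/2$. The case $\alpha_2>d/2$ of Theorem 1.2 is essentially such an equivalence followed by a truncation. Equivalence fails at and below $d/2$; see Brown and Zhang (1998) and Reiß (2008). That range is the main content of Theorems 1.2 and 1.3.

Exact constants are known in particular problems. Examples are Korostelev (1993) and Donoho (1994) for Hölder balls under supremum loss, and Zhang (2005) for Besov balls under quadratic loss. For general $L^r$ loss and variable $\sigma$, DeVore, Nowak, Parhi, Petrova and Siegel (2025) show that $\tilde R_n\asymp\rho+m^{-\alpha_r}$ over Besov balls when $r<r_*$. Theorem 1.1 identifies the risk up to a factor $1+o(1)$ wherever the first term dominates.

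The proof of Theorem 1.1 keeps two ideas of Donoho and Johnstone, the scale cutoff and the inflation of the noise. It combines them with approximate isometries of the kind used by Reiß (2008).

Theorem 1.2 needs another method, because the converted data no longer come from a member of $\mathcal F$, or of a small dilate of it. We run the given estimator on many random perturbations of the data, so that one run succeeds, and then combine the runs without losing a constant factor. General $L^r$ aggregation bounds, such as those of Goldenshluger (2009), lose a factor $3$ when $r\ne2$. Theorem 7.1 uses the smoothness of $f$ to avoid this loss. The resulting procedure is not computationally practical, and we claim no rate in Theorem 1.2.

### 1.5. Contents

Section 2 collects facts about sequence space. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. The lemmas are proved in Section 6, and the aggregation theorem in Section 7.

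We write $\lesssim$ and $\asymp$ for inequalities up to constants that depend only on fixed parameters. These constants never depend on $n$, $\epsilon$, $f$ or the design.

## 2. Sequence Space

### 2.1. Wavelets and norms

We use the tensor product basis of Cohen, Daubechies and Vial (1993), of regularity greater than $\max(\alpha,1)$. It is an orthonormal basis $(\psi_I)$ of $L^2[0,1]^d$, arranged in levels $\mathcal I_j$, $j\ge j_0$, with $\#\mathcal I_j\asymp2^{jd}$. The coarsest scaling functions are counted in level $j_0$.

Each $I\in\mathcal I_j$ is attached to a dyadic cube $Q_I$ of side $2^{-j}$, with at most $2^d$ indices to a cube. We have $\operatorname{supp}\psi_I\subset cQ_I$ and $\|\psi_I\|_\infty\asymp2^{jd/2}$. Interior wavelets of the same level and type are translates of each other.

Let $P_J$ be the projection on the span $V_J$ of the levels $j<J$. For $J>j_0$, this space has an orthonormal basis $(\phi_{Jk})$ with the same localization and size as level $J$, and with Lipschitz constants $O(2^{J(d/2+1)})$. In particular the $P_J$ are uniformly bounded on each $L^u$.

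Put $\theta_I=\langle f,\psi_I\rangle$, $\theta_j=(\theta_I)_{I\in\mathcal I_j}$, and $f_j^*=\sum_{I\in\mathcal I_j}|\theta_I\psi_I|$. The Besov and Triebel norms $\|f\|_F$ are, respectively,
$$\big\|(2^{ja}\|\theta_j\|_p)_j\big\|_{\ell^q},\qquad \Big\|\,\big\|(2^{j(\alpha+d/2)}\theta_I1_{Q_I})_I\big\|_{\ell^q}\Big\|_{L^p}.$$
The definitions, localization and Hölder's inequality give, for $1\le u\le\infty$,
$$\sup_j2^{ja}\|\theta_j\|_p\lesssim\|f\|_F\lesssim\sum_j2^{ja}\|\theta_j\|_p,\tag{2.1}$$
$$\|f_j^*\|_u\lesssim2^{jd(1/2-1/u)}\|\theta_j\|_u\lesssim\|f\|_u,\tag{2.2}$$
$$\Big\|\sum_{j\ge J}f_j^*\Big\|_u\lesssim2^{-J\alpha_u}\|f\|_F.\tag{2.3}$$
Under (1.3) the wavelet series converges uniformly, so point values make sense.

Rescaling the data shows that $R(\lambda\epsilon,\lambda\mathcal F)=\lambda R(\epsilon,\mathcal F)$. The risk is also unchanged by translation of $\mathcal F$. Hence, for star-shaped $\mathcal F$,
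$$R(\lambda\epsilon,\mathcal F)\le\lambda R(\epsilon,\mathcal F),\qquad\lambda\ge1.\tag{2.4}$$
The same statements hold for $\tilde R_n$.

For fixed $\sigma$ we have $\epsilon\asymp m^{-d/2}$, and so
$$m^{-\alpha_r}=o(\rho),\qquad\epsilon=o(\rho).\tag{2.5}$$
For $r\ge r_*$ this follows from $a\ge d/2$ and $0<\alpha_r<a$. For $r<r_*$ we need $\alpha_r>d\alpha/(2\alpha+d)$. This is clear if $r\le p$, and otherwise $\alpha_r>\alpha_{r_*}=2\alpha a/(2\alpha+d)$. The same inequalities give the polynomial decay of $\omega$ asserted in Section 1.1.

### 2.2. Thresholding

The next two lemmas are versions of familiar bounds for ideal variable bandwidth (Lepski, Mammen and Spokoiny (1997)) and for thresholding (Donoho, Johnstone, Kerkyacharian and Picard (1995)). Define
$$U_vf(x)=\min_{j\ge j_0}\Big\{v2^{jd/2}+\sum_{i\ge j}f_i^*(x)\Big\}.$$

**Lemma 2.1.** *If $r\ge r_*$ and $f\in\mathcal B(1)$, then $\|U_vf\|_r\lesssim\Omega(v)$ for small $v>0$.*

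**Lemma 2.2.** *Let $r\ge r_*$. There are a thresholding rule $\mathrm{Thr}$ and a constant $c$ with the following property. Let $f\in\mathcal B(\delta)$ and $y_I=\theta_I+u_I+\epsilon z_I$, where $|u_I|\le\tau$ and the $z_I$ are centered normal variables, possibly dependent, of variance at most $2$. Then for $\epsilon\le\epsilon_0(\delta)$,*
$$\mathcal R(\mathrm{Thr}(y),f)\le c\,\delta^{1-\alpha_r/a}\rho.$$

### 2.3. Needles

We now describe hard subproblems for $r\ge r_*$. When $\kappa>0$ they must occupy many levels; compare the critical case in Johnstone and Paul (2013).

Fix a small $\beta>0$ and put $c_1=\sqrt\beta/4$. Let $L=\lceil\beta\log_2(1/\epsilon)\rceil$ if $\kappa>0$, and $L=1$ otherwise. Let $j_*$ be the largest integer with
$$2^{j_*a}\tau\le L^{-1/q}.\tag{2.6}$$
Let $D$ be the power of two in $[\epsilon^{-\beta},2\epsilon^{-\beta})$. Put $k_0=1$, and $k_l=\lfloor2^{lap}\rfloor$ for $0<l<L$.

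On each level $j_*-l$, $0\le l<L$, choose $k_l$ disjoint *groups* of $D$ wavelets. If $\beta$ is small there is room to do so, and $j_*-L\to\infty$. A *needle configuration* is a function $g=c_1\tau\sum_w\psi_w$, with exactly one $w$ from each group. By (2.6), $\|g\|_F\le c_1$.

**Lemma 2.3.** *Let $r\ge r_*$. In white noise of level $\epsilon/2$, the minimax risk over the needle configurations is $\gtrsim\rho$.*

**Lemma 2.4.** *For all $r$, $s$ and $C$, we have $R(\epsilon,\mathcal B(C))\asymp\rho$ as $\epsilon\to0$.*

## 3. For Monotone Norms, Sampling Does not Matter

Put $Sf=n^{-1/2}(f(t_i))_i$, so that (1.1) amounts to observing $Sf+\epsilon z$. Let $\|\cdot\|_{n,u}$ be the $L^u$ norm for the empirical measure of the design.

**Lemma 3.1.** *If $2^J\le m$ and $1\le u\le\infty$, then $\|f-P_Jf\|_{n,u}\lesssim2^{-J\alpha_u}\|f\|_F$.*

**Lemma 3.2.** *There is a constant $c$ such that the following hold whenever $j_0<J\le J'$, $c2^{J'}\le m$ and $\lambda\ge1+c2^{J'}/m$.*

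(a) *White noise data from $f$ at level $\epsilon$ can be randomized into sampled data from $P_Jf$ at level $\lambda\epsilon$.*

(b) *Sampled data from $f$ at level $\epsilon$ can be randomized into white noise data from $P_Jf+e$ at level $\lambda\epsilon$, where*
$$\|e\|_u\lesssim2^{-J'\alpha_u}\|f\|_F\quad(1\le u\le\infty),\qquad\|e\|_F\lesssim2^{-(J'-J)\alpha}\|f\|_F.$$

**Proof of Theorem 1.1.** Put $\delta=\omega^{1/(2+\alpha)}$. Take the largest $J'$ with $2^{J'}\le\delta m$, and the largest $J$ with $2^J\le\delta^{1/\alpha}2^{J'}$. Since $\alpha_r\le\alpha$,
$$2^{-J\alpha_r}\lesssim\delta^{-(1+\alpha)}m^{-\alpha_r}=\delta\rho.$$
In particular $J>j_0$ if $c_0$ is small.

Let $\lambda=1+c\delta$ with $c$ large. For $f\in\mathcal F$, monotonicity gives $P_Jf\in\mathcal F$, and Lemma 3.2 gives $P_Jf+e\in\lambda\mathcal F$. Both functions are within $O(\delta\rho)$ of $f$ in $L^r$. Parts (a) and (b) of the lemma therefore yield
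$$R(\epsilon,\mathcal F)\le\tilde R_n(\lambda\epsilon,\mathcal F)+O(\delta\rho)\le\lambda\tilde R_n(\epsilon,\mathcal F)+O(\delta\rho),$$
$$\tilde R_n(\epsilon,\mathcal F)\le R(\lambda\epsilon,\lambda\mathcal F)+O(\delta\rho)=\lambda R(\epsilon,\mathcal F)+O(\delta\rho).$$
Since $R(\epsilon,\mathcal F)\asymp\rho$, the theorem follows. ∎

**Remark.** The upper bound applies a rescaled white noise estimator to the coefficients supplied by Lemma 3.2(b). Rescaling preserves the classes of diagonal linear, soft threshold, hard threshold and general coordinatewise rules. So the upper bound, with the same relative error, also holds within each of these classes.

**Remark.** Call a function *invisible* if it vanishes at every $t_i$. On any one level only $O(n)$ wavelets fail to be invisible. Hence there is a level $j'$, with $m\le2^{j'}\lesssim m$, such that at least half the wavelets on each level $j\ge j'$ are invisible.

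On level $j'$, take one invisible wavelet if $r\ge p$, and the sum of all of them if $r<p$. A suitable multiple $h$ has $\pm h\in\mathcal F$ and, by (2.2), $\|h\|_r\gtrsim m^{-\alpha_r}$. Thus $\tilde R_n\gtrsim m^{-\alpha_r}$, and $\tilde R_n/R\gtrsim\omega$.

## 4. Outside the Exceptional Range, the Class Does not Matter

We prove more than Theorem 1.2, by transferring individual estimators.

**Theorem 4.1.** *Suppose $(\alpha,p,r)$ is not exceptional, and fix $\sigma,C,\eta,\gamma>0$. For all large $n$ the following holds. Let $\mathcal F\subset\mathcal B(C)$, and let $T$ be any estimator in either model at level $(1+\eta)\epsilon$. Then there is an estimator $\hat f$ in the other model, at level $\epsilon$, with*
$$\sup_{\mathcal F}\mathcal R(\hat f,f)\le\sup_{\mathcal F}\mathcal R(T,f)+\gamma\rho.$$
*If $r<\infty$, one can even arrange that $\mathcal R(\hat f,f)\le\mathcal R(T,f)+\gamma\rho$ for every $f\in\mathcal B(C)$.*

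For star-shaped $\mathcal F$, this and (2.4) give
$$\tilde R_n\le(1+\eta)R+\gamma\rho,\qquad R\le(1+\eta)\tilde R_n+\gamma\rho.$$
Since $R\lesssim\rho$ and $\eta,\gamma$ are arbitrary, Theorem 1.2 follows.

### 4.1. Two tools

Below, $\xi,\xi_1,\xi_2,\dots$ are independent standard normal vectors of the same finite or countable dimension. The first lemma says that a shift of the mean can be undone by trying often enough. It is close in spirit to randomized smoothing (Cohen, Rosenfeld and Kolter (2019)).

**Lemma 4.2.** *Let $\lambda>1$ and $\pi,\delta\in(0,1)$. Suppose that $P(\mu+\lambda v\xi\in G)\ge\pi$, and put*
$$X_l=\mu+h+v\xi+v\sqrt{\lambda^2-1}\,\xi_l.$$
*If $\log N\ge c(\lambda,\pi,\delta)(1+\|h\|_2^2/v^2)$, then with probability at least $1-\delta$ one of $X_1,\dots,X_N$ lies in $G$.*

The second lemma turns bounds in probability into bounds on risk. Let $\tilde f$ be a *pilot* estimator with
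$$(E\|\tilde f-f\|_r^{2s})^{1/(2s)}\le c_2\rho.\tag{4.1}$$
For $A\ge1$, put $[t]_A=t$ if $\|t-\tilde f\|_r\le A\rho$, and $[t]_A=\tilde f$ otherwise.

**Lemma 4.3.** *We always have $\mathcal R([t]_A,f)\le(A+c_2)\rho$. On the event $\|\tilde f-f\|_r\le A\rho/2$, we have $\|[t]_A-f\|_r\le\|t-f\|_r$. If $\|t-f\|_r\le Z$ outside an event of probability at most $A^{-4s}$, where $Z\ge0$, then*
$$\mathcal R([t]_A,f)\le(EZ^s)^{1/s}+c_3\rho/A,$$
*with $c_3$ depending only on $c_2$.*

### 4.2. The construction

Put $\lambda=(1+\eta)^{1/3}$. Let $\mu$ be the mean vector in the model for which $T$ was designed, that is, $(\theta_I)$ or $Sf$.

1. *Splitting.* Randomize the data into three independent copies, at levels $\lambda\epsilon$, $K\epsilon$ and $K\epsilon$, where $\lambda^{-2}+2K^{-2}=1$. This is possible because the precision-weighted average of such copies is sufficient and has level $\epsilon$. The device is used for aggregation by Nemirovski (2000).

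2. *Conversion.* Apply Lemma 3.2 to the first copy, with $J=J'$ and $2^J\asymp m$ a small enough multiple of $m$. By Lemma 3.1 and (2.3), the result is
$$X=\mu+h+\lambda^2\epsilon\xi,\qquad\|h\|_2\lesssim m^{-\alpha_2}.$$
If the other two copies are sampled data, convert them as well. In either case they are now white noise data, at a level $\asymp\epsilon$, from a function $f^\circ$ with $\|f^\circ\|_F\lesssim1$. By (2.5), $\|f^\circ-f\|_r=o(\rho)$.

3. *Pilot.* From the second copy form $\tilde f$ satisfying (4.1), using Lemma 2.4 with $2s$ in place of $s$.

4. *List.* Form $g_l=T(X+\lambda^2\epsilon\sqrt{\lambda^2-1}\,\xi_l)$, for $l=1,\dots,N$.

5. *Aggregation.* If $\alpha_2>d/2$, take $N=1$ and $t=g_1$. Otherwise combine the list into one function $t$, using the third copy and Theorem 7.1.

6. *Truncation.* Put $\hat f=[t]_A$.

### 4.3. Risk of the estimator

Choose $A\ge1$ with $c_3/A\le\gamma$, and put $\delta=A^{-4s}/2$.

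Suppose first that $\alpha_2>d/2$. Then $\|h\|_2/\epsilon\to0$. The argument of $T$ in Step 4 can therefore be coupled with $\mu+(1+\eta)\epsilon\xi$ so that the two agree with probability tending to one. Let $Z$ be the loss of $T$ on the latter data. Lemma 4.3 gives $\mathcal R(\hat f,f)\le\mathcal R(T,f)+\gamma\rho$.

Now let $\alpha_2\le d/2$. Put $R_0=\mathcal R(T,f)$ if $r<\infty$. If $r=\infty$, take $f\in\mathcal F$ and let $R_0$ be the maximal risk of $T$ over $\mathcal F$. By the first assertion of Lemma 4.3, we may assume $R_0\le(A+c_2)\rho$. Markov's inequality then shows that, in the model for which $T$ was designed,
$$P(\|T-f\|_r\le R_0+\gamma\rho)\ge\gamma/(A+c_2+\gamma).$$
By Lemma 4.2 we can choose $N$, independently of $T$ and $f$, so that
$$\log N\asymp1+m^{-2\alpha_2}/\epsilon^2,\qquad P\big(\min_l\|g_l-f\|_r\le R_0+\gamma\rho\big)\ge1-\delta.$$

We check that Theorem 7.1 applies.

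- If $r<r_*$, then $\rho$ is the same as for $r=2$. So (2.5) with $r=2$ gives $\log N=o(\rho^2/\epsilon^2)$.
- If $r\ge r_*$, note that $\alpha_2<d/2$ would force $p>2$ and $\alpha=\alpha_2$, which is exceptional. Hence $\alpha_2=d/2$ and $N=O(1)$. Also $p<\infty$, since the second exceptional case is excluded.

Apply that theorem to $f^\circ$, with the bound $R_1=R_0+2\gamma\rho$. For large $n$ we obtain $\|t-f\|_r\le R_0+4\gamma\rho$ with probability at least $1-2\delta$. When $r<\infty$ the aggregate does not use $R_1$, so $t$ is a genuine estimator in both cases.

Lemma 4.3 now gives $\mathcal R(\hat f,f)\le R_0+5\gamma\rho$. Replacing $\gamma$ by $\gamma/5$ proves Theorem 4.1. ∎

## 5. In the Exceptional Range, Sampling Can Make Things Harder

To prove Theorem 1.3, we attach to each function in a hard subproblem an invisible *label* that describes it. The label contributes negligibly to the loss. It can be read in white noise, but not from samples.

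### 5.1. Building the norm

Fix a small $\delta>0$. For each large $n$ we shall define a symmetric convex set $\mathcal K_n$. These sets are uniformly bounded in $F$. Each occupies a finite interval of levels, whose lower end tends to infinity.

Choose $n_1<n_2<\cdots$ growing so fast that these intervals are disjoint and that, for $n=n_\nu$, the earlier sets occupy levels with $2^j\le\log n$, while the later ones occupy levels with $2^j\ge m$. Let $\mathcal F$ be the closure in $F$ of
$$\mathcal B(\delta/2)+\operatorname{conv}\bigcup_\nu\mathcal K_{n_\nu}.$$
This set is bounded, convex and symmetric, and contains a ball. It is therefore the unit ball of an equivalent norm.

Let $n=n_\nu$. Each $f\in\mathcal F$ can be written
$$f=b+k+f_-+f_+,\qquad b\in\mathcal B(\delta),\quad k\in\mathcal K_n,$$
where $f_-$ and $f_+$ come from the earlier and later sets. We make three reductions.

(i) In white noise, we estimate all coefficients up to the last level of the earlier sets by their observed values. This costs $O(\epsilon(\log n)^{d/2})=o(\rho)$. We may then delete those levels and assume $f_-=0$.

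(ii) A function of bounded $F$ norm on levels with $2^j\ge m$ has $L^r$ norm $o(\rho)$, by (2.3) and (2.5). Its coefficients are $O(m^{-a})=o(\tau)$. This applies to $f_+$ and to all the labels below.

(iii) Suppose $g$ lies on levels at most $j_*$ and $h$ is a label. The samples of $g+h$ are those of $g$. Since $2^{j_*}/m\to0$, Lemma 3.2(a) produces these sampled data from white noise data on $g$ at level $\epsilon/2$. So a lower bound for estimating $g$ at that level is, up to $o(\rho)$, a lower bound for estimating $g+h$ from samples.

### 5.2. The case $\alpha<d/2$, $r\ge r_*$

We label the needles of Section 2.3, using the level $j'$ of Section 3. To each group on level $j_*-l$, assign its own block of $b_l$ invisible wavelets on level $j'+l$. Here $b_l$ is a power of two with $b_l\asymp2^{(j'+l)d}/k_l$. For small $\beta$ we have $b_l\ge D$.

To the members $w$ of the group, assign distinct rows $(H_{wI})_I$ of a $b_l\times b_l$ Hadamard matrix. Put
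$$h_w=v_l\sum_{I\in\text{block}}H_{wI}\psi_I,\qquad v_l=L^{-1/q}2^{-(j'+l)(\alpha+d/2)}.$$
The $h_w$ are mutually orthogonal. The label of a configuration $g=c_1\tau\sum\psi_w$ is $h=\sum h_w$. Since $2^{(j'+l)a}(k_lb_l)^{1/p}v_l\lesssim L^{-1/q}$, we have $\|h\|_F\lesssim1$.

Let $\mathcal K_n$ be the convex hull of the functions $\pm(g+h)$. The labels are read by the linear map
$$\Lambda f=c_1\tau\sum_w\frac{\langle f,h_w\rangle}{\|h_w\|_2^2}\,\psi_w,$$
where $w$ runs over all members of all groups. Clearly $\Lambda(g+h)=g$ and $\Lambda f_+=0$.

**Lemma 5.1.** *If $\beta$ is small enough, then $\|\Lambda f\|_F\lesssim\|f\|_F$ and $\mathcal R(\Lambda Y,\Lambda f)=o(\rho)$. For large $n$, every coefficient of $Y-\Lambda Y$ has variance at most $2\epsilon^2$.*

In white noise we use the estimator $\Lambda Y+\mathrm{Thr}(Y-\Lambda Y)$. The mean of $Y-\Lambda Y$ is
$$(b-\Lambda b)+(k-\Lambda k+f_+).$$
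The first term has $F$ norm $O(\delta)$, and reduction (ii) applies to the second. Lemmas 2.2 and 5.1 give
$$R(\epsilon,\mathcal F)\le\big(c\,\delta^{1-\alpha_r/a}+o(1)\big)\rho.$$
Reduction (iii) and Lemma 2.3 give $\tilde R_n(\epsilon,\mathcal F)\ge(c'-o(1))\rho$. The constants $c,c'>0$ do not depend on $\delta$. So the ratio along $(n_\nu)$ can be made as large as we please.

### 5.3. The case $\alpha=d/2$, $p=r=\infty$

A label can now carry only a bounded amount of information, but a sign is enough. Here $a=d$, $L=1$ and $\rho=\tau^{1/2}$.

On level $j_*$ choose $M\asymp2^{j_*d}\asymp1/\tau$ translates $\psi_w$ with disjoint supports. Put $\zeta=\tau/8$ and $H=\zeta\|\psi_w\|_\infty$, so that $H\asymp\rho$. Let $h$ be the multiple of the sum of the invisible wavelets on level $j'$ for which $\|h\|_2=\epsilon/\delta$. Then $\|h\|_F\lesssim1/\delta$. Put
$$\mathcal K_n=\Big\{\mu h+\sum_w\theta_w\psi_w:\ |\mu|\le1,\ \ |\theta_w-\mu\zeta/2|\le\zeta/2\ \text{ for all }w\Big\}.$$

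In white noise, let $\hat\mu=\langle Y,h\rangle/\|h\|_2^2$. The part of $b$ on level $j'$ has $L^2$ norm $O(\delta\epsilon)$. So $\hat\mu-\mu$ is normal, with mean $O(\delta^2)$ and standard deviation $\delta$.

Use the estimator $(\hat\mu\zeta/2)\sum_w\psi_w+\mathrm{Thr}(Y)$. The coefficients of $k+f_+$ are at most $\tau$ in modulus, so Lemma 2.2 bounds $\mathrm{Thr}(Y)-b$. We obtain
$$R(\epsilon,\mathcal F)\le H/2+\big(c\,\delta^{1/2}+o(1)\big)\rho.$$

**Lemma 5.2.** *Consider the functions $\sum_w\theta_w\psi_w$ with $\theta\in\{0,\zeta\}^M\cup\{0,-\zeta\}^M$. In white noise of level $\epsilon/2$, their minimax risk is at least $(0.99-o(1))H$.*

Each of these functions, with the label $h$ or $-h$, belongs to $\mathcal K_n$. By reduction (iii), $\tilde R_n(\epsilon,\mathcal F)\ge(0.99-o(1))H$. For small $\delta$, the ratio eventually exceeds $3/2$ along $(n_\nu)$. This proves Theorem 1.3. ∎

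## 6. Proofs of Lemmas

We twice use the following property of soft thresholding $\eta_\lambda$:
$$|\eta_\lambda(\theta+x)-\theta|\le\min(|\theta|,2\lambda)+(|x|-\lambda)_+.\tag{6.1}$$
It is immediate for $|x|\le\lambda$, and follows in general because $\eta_\lambda$ is 1-Lipschitz. We also use $E(|z|-x)_+^s\lesssim e^{-x^2/2}$ for standard normal $z$ and $x\ge0$.

### 6.1. Proof of Lemma 2.1

Choose $J$ with $2^{-Ja}\asymp v$. By (2.3), the levels $i\ge J$ contribute $O(v^{\alpha_r/a})$ in $L^r$. If $r=\infty$, the choice $j=J$ finishes the proof.

Let $r<\infty$, so that $p<r$. Put $w_i=v2^{id/2}$, and define $V$ by
$$V(x)^r=\max_{i<J}w_i^{r-p}f_i^*(x)^p.$$
Let $j$ be the first level with $w_j\ge V(x)$. Then $w_j\lesssim v+V(x)$, and
$$\sum_{j\le i<J}f_i^*(x)\le V(x)^{r/p}\sum_{i\ge j}w_i^{1-r/p}\lesssim V(x).$$
Since $v\lesssim\Omega(v)$, it remains to bound
$$\int V^r=v^{r-p}\int\max_{i<J}2^{id(r-r_*)/2}(2^{i\alpha}f_i^*)^p.\tag{6.2}$$
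We shall use the identity $r\alpha_r/a=r-p-d(r-r_*)/(2a)$.

Replace the maximum by a sum, and note that $\|2^{i\alpha}f_i^*\|_p\lesssim2^{ia}\|\theta_i\|_p$. If $r>r_*$, the sum is dominated by a geometric series, and (6.2) is $O(v^{r\alpha_r/a})$. If $r=r_*$ and $F$ is a Besov space, Hölder's inequality gives $O(v^{r-p}J^{(1-p/q)_+})$. Both bounds are $O(\Omega(v)^r)$.

Finally let $r=r_*$, with $F$ a Triebel space. Put $G=\sup_I2^{j(\alpha+d/2)}|\theta_I|1_{Q_I}$, so that $\|G\|_p\le1$. Localization gives $2^{i\alpha}f_i^*\lesssim(\mathcal M\sqrt G)^2$ for all $i$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. As $\mathcal M$ is bounded on $L^{2p}$, (6.2) is $O(v^{r-p})$. ∎

### 6.2. Proof of Lemma 2.2

Choose $J$ with $2^{-J\alpha_r}\asymp\epsilon$. Soft threshold at $(1+K)\tau$ on the levels $j<J$, and discard the rest, at a cost $O(\delta\epsilon)$.

In (6.1) each excess term has $L^s$ norm $O(\epsilon^{1+K^2/(4s)})$. The number of terms and the norms $\|\psi_I\|_\infty$ are bounded by fixed powers of $1/\epsilon$. For large fixed $K$, their total contribution is therefore $O(\epsilon)$.

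The remaining error is at most
$$\sum_I\min\big(|\theta_I|,2(1+K)\tau\big)|\psi_I|\lesssim U_\tau f=\delta\,U_{\tau/\delta}(f/\delta).$$
By Lemma 2.1 its norm is $\lesssim\delta\,\Omega(\tau/\delta)\sim\delta^{1-\alpha_r/a}\rho$. Since $\epsilon=o(\rho)$, the lemma follows. ∎

### 6.3. Proof of Lemma 2.3

Choose the needles uniformly and independently in the different groups. Two choices within a group have Kullback–Leibler divergence $4c_1^2\log(1/\epsilon)\le\frac14\log D$.

Given an estimator, guess in each group the wavelet with the largest estimated coefficient. By Fano's inequality, each guess is wrong with probability at least $1/2$ for small $\epsilon$. When it is wrong, some coefficient in that group has error at least $c_1\tau/2$. For $r=\infty$, (2.2) now gives a risk $\gtrsim\tau2^{j_*d/2}\asymp\rho$.

For $2\le r<\infty$, Riesz–Thorin interpolation between Bessel's inequality and the case $u=\infty$ of (2.2) gives
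$$\sum_I2^{jd(r/2-1)}|\langle g,\psi_I\rangle|^r\lesssim\|g\|_r^r.$$
Give a group on level $j$ the weight $\tau^r2^{jd(r/2-1)}$. The total weight is $\asymp\rho^r$. This is immediate if $\kappa=0$. If $\kappa>0$, then $d(r/2-1)=ap$, and the total is
$$\asymp L\tau^r2^{j_*ap}\asymp\tau^{r-p}L^{1-p/q}.$$

Let $Z\in[0,1]$ be the weighted fraction of wrong guesses. The loss is $\gtrsim\rho Z^{1/r}\ge\rho Z$, and $EZ\ge1/2$. ∎

### 6.4. Proof of Lemma 2.4

For $r\ge r_*$, use Lemmas 2.2 and 2.3, with $\beta$ so small that $c_1\le C$.

Let $r<r_*$, and choose $j_1$ with $2^{-j_1(\alpha+d/2)}\asymp\epsilon$. For the lower bound, give the coefficients on level $j_1$ independent values $\pm c\epsilon$, with $c$ so small that the function lies in $\mathcal B(C)$. Each coefficient has Bayes absolute error $\gtrsim\epsilon$. By (2.2) with $u=1$, the risk is $\gtrsim\epsilon2^{j_1d/2}\asymp\rho$.

For the upper bound we may assume $s\ge r$. We may also assume $p\le r$, by lowering $p$ to $r$ if necessary. Use the thresholds $\lambda_j=K\epsilon\sqrt{(j-j_1)_+}$ of Delyon and Juditsky (1996). By (2.2), the excess terms in (6.1) contribute
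$$\lesssim\sum_j\epsilon2^{jd/2}e^{-K^2(j-j_1)_+/(2s)}\lesssim\rho$$
when $K$ is large. The other terms contribute
$$\lesssim\sum_{j>j_1}2^{jd(1/2-1/r)}\lambda_j^{1-p/r}2^{-jap/r}\lesssim\rho\sum_{i\ge1}i^{1/2}2^{-id(r_*-r)/(2r)}\lesssim\rho.\qquad∎$$

### 6.5. Proof of Lemma 3.1

The case $u<p$ follows from the case $u=p$, so let $u\ge p$. The support of a wavelet of level $j$ contains $O(\max(n2^{-jd},1))$ design points. Hence
$$\|f_j^*\|_{n,u}\lesssim2^{jd/2}\max(2^{-jd},1/n)^{1/u}\|\theta_j\|_p.$$
The right side is $2^{ja}\|\theta_j\|_p$ multiplied by $2^{-j\alpha_u}$ if $2^j\le m$, and by $m^{-d/u}2^{-j(\alpha-d/p)}$ if $2^j>m$. Sum over $j\ge J$, using $q=1$ when $\alpha=d/p$. ∎

### 6.6. Proof of Lemma 3.2

Let $S'$ be the restriction of $S$ to $V_{J'}$, and put $G=S'^*S'$. In the basis $\phi_k=\phi_{J'k}$, the entries of $G$ are Riemann sums for $\int\phi_k\phi_l$.

The integrand has Lipschitz constant $O(2^{J'(d+1)})$, and the cells meeting its support have total volume $O(2^{-J'd})$. So the entries of $G-I$ are $O(2^{J'}/m)$. Only boundedly many in each row and column are nonzero. Thus $G-I$ has norm $O(2^{J'}/m)$ on every $\ell^u$. For large $c$, both $G$ and $G^{-1}$ have norm at most $\min(\lambda^2,2)$.

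(a) The vector $SP_JY$ is normal, with mean $SP_Jf$ and covariance at most $\lambda^2\epsilon^2I$. Add independent noise to make the covariance exactly $\lambda^2\epsilon^2I$.

(b) Apply $P_JG^{-1}S'^*$ to $Sf+\epsilon z$. The result is normal, with covariance at most $\lambda^2\epsilon^2I$ and mean $P_Jf+e$, where
$$e=P_JG^{-1}S'^*S(f-P_{J'}f).$$
Add independent noise, on $V_J$ and on all finer levels, to make the noise white.

For any function $g$, Hölder's inequality on the support of each $\phi_k$ gives
$$\Big\|\Big(n^{-1}\sum_ig(t_i)\phi_k(t_i)\Big)_k\Big\|_u\lesssim2^{-J'd(1/2-1/u)}\|g\|_{n,u}.$$
Therefore $\|e\|_u\lesssim\|f-P_{J'}f\|_{n,u}$, and Lemma 3.1 gives the first bound. Since $e\in V_J$, (2.1) and (2.2) give $\|e\|_F\lesssim2^{J\alpha}\|e\|_p$, which yields the second. ∎

### 6.7. Proof of Lemma 4.2

Rescale so that $v=1$. Put $b^2=\lambda^2-1$ and $\varphi(x)=P(x+b\xi_1\in G)$. Since $E\varphi(\mu+\xi)\ge\pi$, the vector $\mu+\xi$ falls in $G_0=\{\varphi\ge\pi/2\}$ with probability at least $\pi/2$.

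The Gaussian isoperimetric inequality (Borell (1975)) says that if a set has standard normal measure $\Phi(x)$, its $u$-neighborhood in the $\ell^2$ distance has measure at least $\Phi(x+u)$. So there is $u=u(\pi,\delta)$ such that, with probability at least $1-\delta/2$, the point $X=\mu+h+\xi$ is within $u+\|h\|_2$ of some $x_0\in G_0$.

On that event, the Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives
$$(\pi/2)^2\le\varphi(x_0)^2\le\varphi(X)\exp\{(u+\|h\|_2)^2/b^2\}.$$
Given $X$, all $N$ trials fail with probability at most $e^{-N\varphi(X)}$. For the stated $N$ this is at most $\delta/2$. ∎

### 6.8. Proof of Lemma 4.3

Put $W=\|\tilde f-f\|_r$. The loss of $[t]_A$ never exceeds $W+A\rho$, which gives the first assertion. If $W\le A\rho/2$ and $t$ is replaced by $\tilde f$, then $\|t-f\|_r\ge A\rho/2\ge W$. This gives the second.

On $\{W>A\rho/2\}$ we have $W+A\rho\le6W^2/(A\rho)$, which has $L^s$ norm at most $6c_2^2\rho/A$. The restriction of $W+A\rho$ to an event of probability $A^{-4s}$ has $L^s$ norm at most $(c_2+A)\rho A^{-2}$, by Cauchy–Schwarz. Off these two events the loss is at most $Z$. ∎

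### 6.9. Proof of Lemma 5.1

Fix a group on level $j_*-l$, and let $x$ be the vector of coefficients of $f$ in its block. We have $p>2$, because $d/p\le\alpha<d/2$. By Bessel's and Hölder's inequalities, the numbers $\langle f,h_w\rangle/\|h_w\|_2^2$ for this group have $\ell^2$ norm, and hence $\ell^p$ norm, at most
$$b_l^{-1/2}v_l^{-1}\|x\|_2\le b_l^{-1/p}v_l^{-1}\|x\|_p.$$
Combining the groups of this level and using (2.6), we obtain
$$2^{(j_*-l)a}\|\theta_{j_*-l}(\Lambda f)\|_p\lesssim2^{-la}L^{-1/q}b_l^{-1/p}v_l^{-1}\|\theta_{j'+l}(f)\|_p\lesssim2^{(j'+l)a}\|\theta_{j'+l}(f)\|_p.$$
This proves boundedness on Besov spaces. For Triebel spaces $L=1$, and boundedness follows from (2.1).

Next, $\|h_w\|_2^2=b_lv_l^2\ge m^{-2\alpha}\epsilon^{c\beta}$, and there are at most $\epsilon^{-c\beta}$ indices $w$. These bounds hold for small $\epsilon$, with $c$ independent of $\beta$. Since $m^{-\alpha}\asymp\epsilon^{2\alpha/d}$ and $\tau\|\psi_w\|_r\lesssim\rho$,
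$$\mathcal R(\Lambda Y,\Lambda f)\lesssim\rho\sum_w\epsilon/\|h_w\|_2\lesssim\rho\,\epsilon^{1-2\alpha/d-2c\beta}.$$
The exponent is positive for small $\beta$.

Finally, the coefficient of $Y-\Lambda Y$ at $w$ has variance $\epsilon^2(1+c_1^2\tau^2/\|h_w\|_2^2)=\epsilon^2(1+o(1))$. All other coefficients have variance $\epsilon^2$. ∎

### 6.10. Proof of Lemma 5.2

Near a maximum point of $|\psi_w|$, choose a set of positive measure on which $\psi_w$ has constant sign and $|\psi_w|\ge0.99\|\psi_w\|_\infty$. Given $\hat f$, let $\hat\theta_w$ be the ratio of the integrals of $\hat f$ and $\psi_w$ over this set, truncated to $[-\zeta,\zeta]$. The loss of $\hat f$ is at least $0.99\|\psi_w\|_\infty\|\hat\theta-\theta\|_\infty$.

Put $\pi=M^{-3/4}$. Let $P_\pm$ be the law of the data when $\theta_w=\pm\zeta B_w$, with independent Bernoulli$(\pi)$ variables $B_w$. Let $P_0$ be the law when $\theta=0$.

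The standardized coefficients are $y_w\sim N(\pm xB_w,1)$, where $x=2\zeta/\epsilon$. For large $n$ we have $4\le x^2\le\frac18\log M$. Hence
$$\chi^2(P_\pm,P_0)=\{1+\pi^2(e^{x^2}-1)\}^M-1\to0,$$
and the three laws merge in total variation. Under each of them, the set $G=\{w:|y_w|\le1\}$ has at least $M/2$ elements with probability tending to one.

Under either prior, the $B_w$ are independent given the data. For $w\in G$, the posterior probability of $B_w=1$ is at least $\pi e^{-x-x^2/2}\ge M^{-7/8}$. So any data-dependent subset of $G$ with at least $M/4$ elements contains a $w$ with $B_w=1$, with probability tending to one.

Let $\hat c$ be a median of $\{\hat\theta_w:w\in G\}$, or $0$ if $G$ is empty. Apply the last observation to $\{w\in G:\hat\theta_w\le\hat c\}$ under the first prior, and to $\{w\in G:\hat\theta_w\ge\hat c\}$ under the second. This gives
$$E_+\|\hat\theta-\theta\|_\infty\ge\zeta-E_+\hat c-o(\zeta),\qquad E_-\|\hat\theta-\theta\|_\infty\ge\zeta+E_-\hat c-o(\zeta).$$
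Since $E_+\hat c-E_-\hat c=o(\zeta)$, one of the two is at least $(1-o(1))\zeta$. ∎

## 7. Aggregation with Constant One

**Theorem 7.1.** *Fix $C,K,\gamma,\delta>0$. Let $Y$ be white noise data at level $K\epsilon$ from $f\in\mathcal B(C)$. Suppose we are given functions $g_1,\dots,g_N\in L^r$ and a number $R_1\ge\min_l\|g_l-f\|_r$. Assume that either*

(a) *$r<r_*$ and $\log N=o(\rho^2/\epsilon^2)$, or*

(b) *$r\ge r_*$, $p<\infty$ and $N=O(1)$.*

*Then there is an estimator $t$ such that, for small $\epsilon$, uniformly in $f$, the list and $R_1$,*
$$P(\|t-f\|_r>R_1+\gamma\rho)\le\delta.$$
*If $r<\infty$, the estimator does not use $R_1$.*

It is enough to prove this with a fixed multiple of $\gamma$ in place of $\gamma$. To *clip* a number to an interval is to replace it by the nearest point of the interval.

When $r<\infty$, we first split $Y$ into two independent copies. One gives a pilot $\tilde f$, on which we condition. We keep the name $Y$ for the other.

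### 7.1. The case $r<r_*$

We shall estimate the loss of every candidate. The idea of estimating an $L^r$ norm through a smooth approximation to $|x|^r$ is due to Lepski, Nemirovski and Spokoiny (1999). We implement it with deconvolution kernels as in Stefanski and Carroll (1990).

*Reduction to bounded functions.* Fix $r<u<r_*$. The rate for $L^u$ loss is also $\rho$. By Lemma 2.4 we may choose the pilot and a constant $A$ so that $\|\tilde f-f\|_u\le A\rho$ with probability at least $1-\delta/2$. Assume this event occurs.

Let $\Pi_x$ denote clipping to $[\tilde f(x)-B\rho,\tilde f(x)+B\rho]$, and put $(\Pi g)(x)=\Pi_x(g(x))$. Then
$$\|\Pi f-f\|_r^r\le(B\rho)^{r-u}(A\rho)^u\le(\gamma\rho)^r$$
for a large constant $B$. By (2.3),
$$\|\Pi P_Jf-\Pi f\|_r^r\le(2B\rho)^{r-1}\|P_Jf-f\|_1\le(\gamma\rho)^r,$$
provided $2^{-J\alpha}\asymp\rho$ is a small enough multiple of $\rho$. So $f'=\Pi P_Jf$ is within $\gamma\rho$ of $\Pi f$, and within $2\gamma\rho$ of $f$.

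Define
$$w_l(x,v)=\rho^{-r}|\Pi g_l(x)-\Pi_x(\rho v)|^r,$$
$$\Psi_l=\int w_l\big(x,P_Jf(x)/\rho\big)\,dx=\rho^{-r}\|\Pi g_l-f'\|_r^r.$$
The functions $w_l(x,\cdot)$ are bounded, and Lipschitz with constant $\ell=r(2B)^{r-1}$.

*Estimation of $\Psi_l$.* The variable $P_JY(x)/\rho$ is normal, with mean $P_Jf(x)/\rho$ and known variance $V(x)\lesssim\epsilon^22^{Jd}/\rho^2$. Since $\rho^{2+d/\alpha}=\epsilon^2$, the variance is bounded by a constant $V_0$.

Choose an even real Schwartz function $\chi$ with compactly supported Fourier transform, such that
$$\int\chi=1,\qquad \ell\int|v\chi(v)|\,dv\le\gamma^r/4.$$
The second condition can be met by dilation. Let $\chi_V$ have Fourier transform $\hat\chi(y)e^{Vy^2/2}$. Then $\chi_V*N(0,V)=\chi$, and $\sup_{V\le V_0}\|\chi_V\|_1<\infty$. Put
$$\hat\Psi_l=\int\big(w_l(x,\cdot)*\chi_{V(x)}\big)\big(P_JY(x)/\rho\big)\,dx.$$
By construction, $|E\hat\Psi_l-\Psi_l|\le\gamma^r/4$.

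The convolved functions are uniformly Lipschitz, and $\|\cdot\|_1\le\|\cdot\|_2$ on the cube. So $\hat\Psi_l$ is an $O(\epsilon/\rho)$-Lipschitz function of the standardized noise in $V_J$. A 1-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. Hence
$$P\big(\max_l|\hat\Psi_l-\Psi_l|>\gamma^r/2\big)\le2N\exp(-c\rho^2/\epsilon^2)\to0.$$

*Selection.* Let $\hat l$ minimize $\hat\Psi_l$, and put $t=\Pi g_{\hat l}$. Outside the last event, $\Psi_{\hat l}\le\min_l\Psi_l+\gamma^r$. Since clipping is a contraction,
$$\|t-f\|_r\le\min_l\|\Pi g_l-f'\|_r+3\gamma\rho\le\min_l\|\Pi g_l-\Pi f\|_r+4\gamma\rho\le R_1+4\gamma\rho.$$

### 7.2. The case $r_*\le r<\infty$

Here we let the disagreement among the candidates choose a local resolution.

Take $A$ so large that $\|\tilde f-f\|_r\le A\rho/2$ with probability at least $1-\delta/2$, and assume this event occurs. Replace each $g_l$ by $[g_l]_A$. By Lemma 4.3 no loss increases. The spread $\Delta=\max_lg_l-\min_lg_l$ now satisfies $\|\Delta\|_r\le2NA\rho\lesssim\rho$.

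Put $v=\epsilon(\log1/\epsilon)^{1/4}$, so that $\epsilon=o(v)$ and $v=o(\tau)$. Let $j(x)$ be the first level with $v2^{j(x)d/2}\ge\Delta(x)$. Put $Z(x)=P_{j(x)}Y(x)$, and let $t(x)$ be $Z(x)$ clipped to $[\min_lg_l(x),\max_lg_l(x)]$.

Comparing $t(x)$ with the clipped value of $f(x)$, we find that for every $l$,
$$|t-f|\le|g_l-f|+\min(\Delta,|Z-f|)\le|g_l-f|+|Z-EZ|+\min(\Delta,|EZ-f|).$$

The standard deviation of $Z(x)$ is $\lesssim\epsilon2^{j(x)d/2}\lesssim\epsilon+\Delta(x)\epsilon/v$. So $E\|Z-EZ\|_r=o(\rho)$.

The last term is at most $U_vf(x)$. Indeed, for $j\ge j(x)$ we have $v2^{jd/2}\ge\Delta(x)$, while for $j<j(x)$ we have $\sum_{i\ge j}f_i^*(x)\ge|EZ(x)-f(x)|$. By Lemma 2.1, $\|U_vf\|_r\lesssim\Omega(v)=o(\rho)$. Markov's inequality completes this case.

### 7.3. The case $r=\infty$, $p<\infty$

Now $\alpha>d/p$ and $L=1$, and $\rho\asymp\tau2^{j_*d/2}\asymp2^{-j_*\alpha_\infty}$. Put $j_\pm=j_*\pm k$ and $f_0=P_{j_-}Y$.

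Choose the constant $k$ so large that $\|f-P_{j_+}f\|_\infty\le\gamma\rho$ and that, with probability tending to one, $\|f_0-P_{j_-}f\|_\infty\le\gamma\rho$. The first is possible by (2.3). The second is possible because the largest noise coefficient in the basis $(\phi_{j_-i})_i$ is $O(\tau)$ with probability tending to one. Condition on such an $f_0$.

Partition $[0,1]^d$ into dyadic cubes of side $2^{-j_+}$. Let $E_f$ be the union of those on which $|(P_{j_+}-P_{j_-})f|$ somewhere exceeds $\gamma\rho$. Each such cube meets the support of a wavelet with level in $[j_-,j_+)$ and $|\theta_I|\gtrsim\tau$. On these levels $\sum|\theta_I|^p\lesssim\tau^p$. Since $p<\infty$, the set $E_f$ consists of at most $N_0$ cubes, where $N_0$ is a known constant.

Put $R_2=R_1+3\gamma\rho$. Say that $g_l$ *marks* a cube if the essential supremum of $|g_l-f_0|$ there exceeds $R_2$. Discard the candidates that mark more than $N_0$ cubes, and let $E$ be the union of the cubes marked by the others.

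Off $E_f$ we have $|f-f_0|\le3\gamma\rho$. So a candidate $g$ with $\|g-f\|_\infty\le R_1$ marks only cubes of $E_f$, and is not discarded.

Put $Z=P_{j_+}Y$. The set $E\cup E_f$ has at most $(N+1)N_0$ cubes, and is independent of the noise on the levels in $[j_-,j_+)$. Only boundedly many wavelets of those levels meet it. Their noise is therefore $O_P(\epsilon2^{j_*d/2})=o_P(\rho)$ there. With probability tending to one,
$$|Z-f|\le3\gamma\rho\qquad\text{on }E\cup E_f.$$

Let $t=Z$ on $E$. Off $E$, let $t$ be $Z$ clipped to $[f_0-R_2,f_0+R_2]$. Almost everywhere, one of three bounds applies.

- On $E$, we have $|t-f|\le3\gamma\rho$.
- On $E_f\setminus E$, the clipping interval contains $g$, so $|t-f|\le|g-f|+|Z-f|\le R_1+3\gamma\rho$.
- Elsewhere, $|t-f|\le R_2+|f-f_0|\le R_1+6\gamma\rho$.

This proves Theorem 7.1. ∎
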